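# Which Reward Calibrations Improve the Total Return? A Characterization for Discounted Bellman Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Reinforcement learning agents are usually scored by total return and trained on discounted return. Yin, Wen, Liu and Luo proposed to close this gap by calibrating the rewards of each stored trajectory so that its discounted return increases with its total return. A Bellman learner, however, averages rewards across trajectories and recombines their transitions. We ask which calibrations guarantee that the learned policy earns at least the total return of the policy that collected the data. We assume no regularity or parametric form.

Among calibrations that read only rewards, exactly one has this guarantee in stochastic environments, up to scale and shift: add to each reward $1-\gamma$ times the sum of the later rewards. Every other one can make the learner choose the worst policy, and its worst-case loss is bounded above and below in terms of its distance from this rule. We also characterize the calibrations that may read states and actions, and compute the exact fraction of the optimality gap that each is sure to remove. In deterministic environments the family of reward-only calibrations is larger, and we determine it. When the data mix several policies, as in a replay buffer, no reward-only calibration has the guarantee.

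## I. Introduction

Discounting makes the Bellman operator a contraction, but it changes which policy is optimal. Yin et al. [1] call this the objective misalignment problem. Their practical remedy is **trajectory reward data calibration**. Each finished trajectory receives a target that increases with its total return. A common amount is then added to all its rewards so that its discounted return meets the target, and an off-policy algorithm is trained on the result. They close by asking for a proxy that grows with the total return while staying controlled in size.

This method orders the stored trajectories correctly. The following example shows that the learner need not inherit the order.

**Example 1 (aligned data, misaligned learner).** Let $\gamma=1/2$. From $s_0$, action $a_1$ leads to $s_2$ with reward $-41$, and action $a_2$ leads to $s_1$ with reward $0$. State $s_1$ leads to $s_2$ with reward $-42$, and $s_2$ terminates with reward $84$. The data use both actions equally often. Shift the rewards of each trajectory by a common amount so that its discounted return $G$ equals its total return $R$.

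| Action | Rewards | $R$ | $G$ | Calibrated rewards | Calibrated $G$ | Learned value |
|---|---|---|---|---|---|---|
| $a_1$ | $-41,\ 84$ | $43$ | $1$ | $-13,\ 112$ | $43$ | $42$ |
| $a_2$ | $0,\ -42,\ 84$ | $42$ | $0$ | $24,\ -18,\ 108$ | $42$ | $42.5$ |

*Table I. The last transition is common to both trajectories, so the learner assigns it the average reward $110$. The learner is optimal before calibration and chooses the worst policy after it.*

We therefore ask: **which calibrations guarantee that the learned policy is no worse than the data-collecting policy in total return?** We call them *sound*. This is a weak requirement, and a calibration may be any function of the whole trajectory. Nevertheless, a calibration that reads only rewards is sound in stochastic environments exactly when it is a rescaled and shifted copy of

$$\tilde r_t=r_t+(1-\gamma)\sum_{i>t}r_i. \tag{1}$$

Rule (1) makes the discounted return equal the total return from every time step, and not only from the first.

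**Contributions:**

(1) **Characterization in Stochastic Environments.** Theorem 1 determines all sound calibrations of states, actions and rewards on acyclic MDPs. Corollary 1 gives the uniqueness of (1), including for calibrations tuned to the reward statistics of the data. Theorem 3 shows that the uniqueness is stable.

(2) **The Exact Limit of Alignment.** Theorem 2 gives the fraction of the optimality gap that each sound calibration is guaranteed to remove. Full alignment over $H$ steps requires a clock in the state and a reward scale that grows by the factor $\gamma^{-(H-1)}$.

(3) **Deterministic Environments and Replay Buffers.** Theorem 4 determines all sound reward-only calibrations in deterministic MDPs. Theorem 5 shows that none remains sound when the data mix several policies.

## II. Background

### A. Related works

Several methods rewrite rewards after a trajectory has ended. Besides [1], Gangwani et al. [2] give every transition the normalized return of its trajectory. They argue informally for policy improvement and leave the theory open. Arjona-Medina et al. [3] show that return-preserving redistribution keeps the optimal policies of an undiscounted process with non-Markov rewards. Tessler and Mannor [4] fit a time-dependent surrogate reward to trajectory rankings. These works do not classify the rewritings that are safe for a discounted Bellman learner.

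The closest classification is the potential-shaping theorem of Ng, Harada and Russell [5], extended by Skalse et al. [6]. It concerns Markov rewards under a single discount factor. For functions of whole trajectories, von Neumann and Morgenstern [7] showed that only positive affine maps preserve the ranking of lotteries. Hatgis-Kessell et al. [8] recently applied this to reward alignment, and our Lemma 2 is a form of the same fact. It does not settle our question, since the calibrated return in Example 1 equals the total return. The further constraints arise where trajectories share a state.

Rule (1) itself is not new. In expectation it is the $\kappa$-greedy step of Efroni et al. [9], with their discount factor set to one and $\kappa=\gamma$. They prove policy improvement for this step in the discounted setting and suggest a state-dependent $\kappa$. Cheng et al. [10] study the same blending with general heuristics, and Geng et al. [11] implement it by relabeling data with Monte Carlo returns. Our sufficiency argument for Theorem 1 adapts theirs, and the main new content is necessity. The last step of Theorem 4 uses Pratt's comparison of risk attitudes [12].

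### B. Preliminaries

An **MDP** has finitely many non-terminal states, one terminal state, finite action sets $A(s)$, and a finitely supported law of the reward and next state given $(s,a)$. We write $r(s,a)$ for the mean reward and $Ph(s,a)=\mathbb E[h(s')\mid s,a]$. All functions of the state are taken to be zero at the terminal state. The MDP is **deterministic** if each of these laws is a point mass, and **acyclic** if no non-terminal state can be revisited. We fix $\gamma\in(0,1)$.

An **instance** consists of an MDP, an initial distribution $\rho$, and a stationary **behavior policy** $\mu$ that visits every state-action pair with positive probability. The values $V^\pi$ and $Q^\pi$ are undiscounted, and $V^+$ is the optimal value. We put $J(\pi)=\sum_s\rho(s)V^\pi(s)$ and $\mathrm{Adv}=Q^\mu-V^\mu$.

A **trajectory** is a sequence of steps $(s_t,a_t,r_t)$, $0\le t<L$. Cutting it before step $t$ gives a possibly empty **prefix** $p_t$ and a nonempty **future** $f_t$. The sum of the rewards in $f$ is $R(f)$.

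A **calibration** is any real function $F$ of cut trajectories. It replaces $r_t$ by $\tilde r_t=F(p_t,f_t)$. It is **reward-only** if it depends only on the two reward sequences in $p_t$ and $f_t$. A terminal state value $V_T$ is included by adding $\gamma V_T$ to the last reward. The **calibrated return** is

$$U(p_t,f_t)=\sum_{i\ge t}\gamma^{i-t}\tilde r_i .$$

Writing this as $U_t$, with $U_L=0$, we have $\tilde r_t=U_t-\gamma U_{t+1}$. So $U$ and $F$ determine each other.

The **learner** solves the discounted Bellman equation on unlimited calibrated data:

$$\hat Q=\bar r+\gamma P\hat V,\qquad \hat V(s)=\max_a\hat Q(s,a),\qquad 
\bar r(s,a)=\frac{\mathbb E_\mu\sum_t\tilde r_t\mathbf 1\{s_t=s,a_t=a\}}{\mathbb E_\mu\sum_t\mathbf 1\{s_t=s,a_t=a\}} .$$

A **learned policy** $\hat\pi$ is any deterministic policy that is greedy for $\hat Q$. A calibration is **sound** on a class of instances if $J(\hat\pi)\ge J(\mu)$ for every instance in the class and every learned policy.

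Our necessity proofs use only acyclic instances. Our sufficiency proofs also allow cycles, under the usual shortest-path condition [13].

**Assumption 1 (costly cycles).** The terminal state is accessible from every state. Under every deterministic stationary policy, each recurrent class of non-terminal states has negative average reward.

Acyclic MDPs satisfy this assumption, and so does the cyclic Example 1 of [1].

## III. Analysis of Calibration in Stochastic Environments

We begin with two elementary lemmas.

**Lemma 1 (subsolutions).** *Under Assumption 1, suppose a deterministic policy $\pi$ and a function $h$ satisfy $h(s)\le r(s,\pi(s))+Ph(s,\pi(s))$ at all non-terminal states. Then $\pi$ terminates almost surely and $V^\pi\ge h$.*

*Proof.* Averaging the inequality against the stationary law of a non-terminal recurrent class would give that class a nonnegative average reward. So no such class exists. Iterating the inequality gives $V^\pi\ge h$. ∎

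**Lemma 2 (sign agreement).** *Let $K\subset\mathbb R^2$ be convex and contain points $(\xi,\zeta)$ with $\xi>0$ and with $\xi<0$. Suppose $\xi\zeta>0$ at every point of $K$ with $\xi\ne0$. Then $K$ lies on a line $\zeta=c\xi$ with $c>0$.*

*Proof.* Join a point with $\xi>0$ to a point with $\xi<0$. Along this segment $\zeta$ has the sign of $\xi$, so the segment passes through the origin. Hence all points with $\xi\neq0$ lie on one line through the origin, of positive slope. A point with $\xi=0$ lies on it too, because its midpoint with any of those points does. ∎

Our test instances are built as follows. A **chain** is a path of single-action states that produces a prescribed sequence of steps. A **fork** follows a prefix $p$ along a chain to a state $s$ with two actions $a,a'$. Each action draws a **branch** at random from a finite list. A branch is a future starting with $s$ and that action, continued along its own chain. Branches of probability zero are deleted.

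Suppose a branch $f=\ell f'$ has first step $\ell$ and nonempty remainder $f'$. It may be made **shared**: the first state of $f'$ becomes an additional initial state, with initial probability equal to the probability of entering it from $s$. The other branches are **plain**. The probability $m$ of starting at the beginning of the fork is then at least $1/2$.

Half of the data on a shared chain have prefix $p\ell$, and half have the empty prefix. Hence $\hat Q(s,a)=\mathbb E_a\sigma$, where $\mathbb E_a$ averages over the branches of $a$, and the **score** of a branch is

$$\sigma=U(p,f)\ \ \text{(plain)},\qquad 
\sigma=U(p,f)+\tfrac\gamma2\big(U(\emptyset,f')-U(p\ell,f')\big)\ \ \text{(shared)}. \tag{2}$$

If $\mathbb E_a\sigma\le\mathbb E_{a'}\sigma$, then some learned policy takes $a'$. For that policy,

$$J(\mu)-J(\hat\pi)=m\,\mu(a|s)\,(\mathbb E_aR-\mathbb E_{a'}R). \tag{3}$$

Now fix a finite set $S$ of non-terminal states, a set of at least two actions, and a set $\Sigma\subset\mathbb R$ of at least two rewards. Let $\mathcal G$ be a directed graph on $S$ without self-loops. It records what the designer knows about the dynamics.

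Let $\mathcal M(\mathcal G)$ be the class of acyclic instances built from these states, actions and rewards whose non-terminal transitions are edges of $\mathcal G$. Any state may be initial and any action may terminate. The trajectories that occur in this class are those that follow $\mathcal G$ and repeat no state.

**Theorem 1 (characterization of sound calibrations).** *A calibration is sound on $\mathcal M(\mathcal G)$ if and only if there are $c:S\to(0,\infty)$ and $b:S\to\mathbb R$ such that, on all trajectories of this class,*

$$U(p_t,f_t)=c(s_t)R(f_t)+b(s_t), \tag{4}$$

*and*

$$\gamma\,c(s')\le c(s)\quad\text{for every edge }(s,s')\text{ of }\mathcal G. \tag{5}$$

*Moreover, a calibration given by (4) on all trajectories satisfies $V^{\hat\pi}\ge V^\mu$ at every state of every instance that obeys Assumption 1 and whose non-terminal transitions obey (5).*

*Proof.* **Sufficiency.** By the Markov property, $\bar r=cQ^\mu+b-\gamma P(cV^\mu+b)$. So $W=\hat V-cV^\mu-b$ satisfies

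$$W(s)=\max_a\big[c(s)\mathrm{Adv}(s,a)+\gamma PW(s,a)\big], \tag{6}$$

and the learned policies are the maximizers. Thus $W$ is the optimal discounted value for the reward $c\,\mathrm{Adv}$. The policy $\mu$ earns zero in that problem, so $W\ge0$.

Dividing (6) by $c(s)$ and using (5) gives $W/c\le\mathrm{Adv}+P(W/c)$ along $\hat\pi$. Lemma 1, applied to $h=V^\mu+W/c$, yields

$$V^{\hat\pi}\ge V^\mu+W/c\ge V^\mu. \tag{7}$$

**Necessity of (4).** Fix $x<y$ in $\Sigma$. Take a cut trajectory $(p,f)$, where $f$ starts with $(s,a)$, and take an action $a'\ne a$. Build a fork in which each of $a,a'$ has two one-step branches, with rewards $x$ and $y$. Give $a$ the third branch $f$, either plain or shared. This fork uses no states other than those of $pf$, so it belongs to $\mathcal M(\mathcal G)$.

As the branch probabilities vary, the points

$$(\mathbb E_aR-\mathbb E_{a'}R,\ \mathbb E_a\sigma-\mathbb E_{a'}\sigma)$$

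form a convex set. By soundness and (3), used for both orders of the actions, it satisfies the hypotheses of Lemma 2. Hence $\sigma=cR+b$ on all five branches, for some $c>0$ and $b$.

The pair $(c,b)$ is determined by the two one-step branches of $a$, and also by those of $a'$. It therefore depends only on $p$ and $s$. In particular, the plain and shared versions of $f=\ell f'$ have the same score. By (2),

$$U(p\ell,f')=U(\emptyset,f').$$

So $U$ does not depend on the prefix, and (4) follows.

**Necessity of (5).** Say that an action *stops with mean* $z\in[x,y]$ if it terminates with a reward in $\{x,y\}$ of mean $z$. Fix an edge $(s,s')$, and put $\delta=(y-x)/2$ and $\kappa=\gamma c(s')/c(s)$.

Give $s'$ two actions that stop with rewards $x$ and $y$, equally likely under $\mu$. Then $W(s')=c(s')\delta$. Let $s$ be the only initial state, with two actions:

- Action $a$ moves to $s'$ with reward $x$ with probability $\theta$, and otherwise stops with mean $(x+y)/2$.
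- Action $a'$ stops with mean $z$.

Put $q=Q^\mu(s,a)$, and take $\theta>0$ small enough that $q+\theta\delta\in(x,y)$. By (6), the learner takes $a$ whenever $z<q+\kappa\theta\delta$, and then $J(\hat\pi)=q+\theta\delta$.

If $\kappa>1$, we can choose such a $z$ with $q+\theta\delta<z<y$. Since $J(\mu)\to z$ as $\mu(a'|s)\to1$, this contradicts soundness. ∎

The term $b$ is potential shaping [5]. When the calibration cannot read the state, both $b$ and $c$ become constants.

**Corollary 1 (uniqueness).** *Consider all acyclic instances with rewards in $\Sigma$ and trajectory length at most $H\le\infty$.*

1. *A reward-only calibration is sound on this class if and only if $U=cR+b$ for constants $c>0$ and $b$. For every other reward-only calibration, there is an instance with a single binary decision in which a learned policy takes the strictly worse action.*
2. *Let $\Sigma$ and $H$ be finite, and let $\nu$ give positive probability to every reward sequence of length $1,\dots,H$. A reward-only calibration that is sound just on the instances whose reward sequence has law $\nu$ must also satisfy $U=cR+b$.*

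*Proof.* For part 1, apply Theorem 1 to complete graphs on $n$ states, for each finite $n\le H$. The numbers $c(s)$ and $b(s)$ are determined by one-step trajectories, so they depend on neither $s$ nor $n$. The proof of (4) used only forks, which gives the last claim.

For part 2, take any instance in the class, with reward law $\nu'$. Write $\nu=\eta\nu'+(1-\eta)\nu''$ with $\eta\in(0,1)$ and $\nu''$ a probability law. Add a disjoint chain for each sequence in the support of $\nu''$. Start in the original instance with probability $\eta$, and otherwise in a chain drawn from $\nu''$.

The new instance has reward law $\nu$. Its learned choices are unchanged, and $J(\hat\pi)-J(\mu)$ is multiplied by $\eta$. So the calibration is sound on the whole class, and part 1 applies. ∎

Explicitly, $U=cR+b$ is rule (1) multiplied by $c$, with $(1-\gamma)b$ added to each reward and terminal state value $b$. Part 2 shows that ranks, percentiles or other statistics of $\nu$ give no further freedom.

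**Remark 1.** On a two-step trajectory, $U=cR+b$ gives $\tilde r_0-\tilde r_1=c(r_0-\gamma r_1)-\gamma b$. Adding a common amount to both rewards gives $r_0-r_1$, up to a constant from the terminal state value. Assigning both steps the same number gives a constant. Thus **no choice of targets makes the even spreading of [1] sound**, and the uniform redistribution of [2] is not sound either.

We next determine how much a sound calibration can achieve.

**Theorem 2 (exact improvement factor).** *Suppose $\Sigma$ contains $x<y$ with $x\le0\le y$. For a calibration satisfying (4) and (5), let*

$$w=\min\ \gamma^k c(s_k)/c(s_0),$$

*where the minimum is over paths $s_0,\dots,s_k$ in $\mathcal G$ with distinct states and $k\geq 0$. Then on $\mathcal M(\mathcal G)$,*

$$\|V^+-V^{\hat\pi}\|_\infty\le(1-w)\,\|V^+-V^\mu\|_\infty,$$

*and the factor $1-w$ cannot be reduced.*

*Proof.* Put $D=V^+-V^\mu\ge0$. Along an optimal policy, $\mathrm{Adv}=D-PD$. By (5), the weights $w_t=\gamma^tc(s_t)/c(s_0)$ are nonincreasing along a trajectory and lie in $[w,1]$. Evaluating that policy in (6) gives

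$$\frac{W(s_0)}{c(s_0)}\ge\mathbb E\sum_{t<L}w_t\big(D(s_t)-D(s_{t+1})\big)
=D(s_0)-\mathbb E\sum_{t=1}^{L-1}(w_{t-1}-w_t)D(s_t).$$

The right side is at least $D(s_0)-(1-w)\|D\|_\infty$. Now apply (7).

For sharpness, assume $w<1$ and take a minimizing path. Let its transitions have rewards of mean zero. Give $s_k$ two equally likely actions that stop with rewards $x$ and $y$. Give the initial state $s_0$ a second action that stops with mean $z$, where $y-(1-w)\delta<z<y$ and $\delta=(y-x)/2$.

Then $\|D\|_\infty=\delta$, and by (6) the learner stops at $s_0$. Its gap $y-z$ can be made arbitrarily close to $(1-w)\delta$. ∎

A calibration that always yields an optimal policy is sound, so Theorem 2 applies to it and forces $w=1$. This means $c(s')=c(s)/\gamma$ on every edge. The graph then has no cycle, $\log_{1/\gamma}c$ acts as a clock, and the calibration uses no hindsight:

$$\tilde r_t=c(s_t)r_t+b(s_t)-\gamma b(s_{t+1}).$$

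More generally, suppose $\mathcal G$ contains a path on $H$ states and $\max c\le M\min c$. Then $w\le\min(1,M\gamma^{H-1})$. If the states carry a time index $t=0,\dots,H-1$, the choice $c=\min(M,\gamma^{-t})$ attains this bound. This answers the closing question of [1] for calibrations: **with scale ratio $M$, the largest fraction of the gap that is sure to be removed is $\min(1,M\gamma^{H-1})$.**

Corollary 1 also has an approximate version. Let $\Sigma$ and $H$ be finite, and put $\Delta=\max\Sigma-\min\Sigma$. For a reward-only calibration, let $\Lambda\geq 0$ be the supremum of $J(\mu)-J(\hat\pi)$ over the class of Corollary 1. Define its distance from rule (1) by

$$d=\inf_{\lambda>0}\ \operatorname{osc}_{(p,f)}\big(R(f)-\lambda U(p,f)\big),$$

where osc denotes the maximum minus the minimum.

**Theorem 3 (stability).** $\ \dfrac{\gamma}{32}\min(d,\Delta)\le\Lambda\le3Hd$.

*Proof.* **Upper bound.** Fix $\lambda>0$ and call its oscillation $d'$. Scaling does not change the learned policies, so we may assume $U=R+b+e$ with $|e|\le d'/2$.

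As in (6), $W=\hat V-V^\mu-b$ is the optimal discounted value for a reward $\mathrm{Adv}+\bar e$ with $|\bar e|\le d'$. Evaluating $\mu$ gives $W\ge-d'\min(H,1/(1-\gamma))$. Along $\hat\pi$,

$$\mathrm{Adv}=(W-PW)+(1-\gamma)PW-\bar e .$$

Sum over a trajectory of $\hat\pi$ and take expectations. The left side becomes $J(\hat\pi)-J(\mu)$, and each of the three terms on the right is at least $-Hd'$.

**Lower bound.** We may assume $\Lambda\le\gamma\Delta/32$. Fix a prefix $p$ of length less than $H$. Consider forks in which both actions list every future $f$ with $|pf|\le H$, in its plain version and, when it has at least two steps, its shared version.

Letting $\mu(a|s)\to1$ in (3), we find that $\mathbb E_a\sigma\le\mathbb E_{a'}\sigma$ implies $\mathbb E_aR-\mathbb E_{a'}R\le2\Lambda$. Linear programming duality for this one constraint gives $\lambda_p\ge0$ such that

$$\operatorname{osc}(R-\lambda_p\sigma)\le2\Lambda\quad\text{over all branches.} \tag{8}$$

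Put $n_p=U(p,\max\Sigma)-U(p,\min\Sigma)$. By (8), $|\lambda_pn_p-\Delta|\le\Delta/16$, so $\lambda_p$ and $n_p$ are positive. Comparing the two versions of $\ell f'$ in (8) gives

$$|U(p\ell,f')-U(\emptyset,f')|\le\frac{4\Lambda}{\gamma\lambda_p}\le\frac{64\Lambda}{15\gamma\Delta}\,n_p\le\frac2{15}\,n_p. \tag{9}$$

Hence $n_{p\ell}\le n_\emptyset+\frac4{15}n_p$. By induction, $n_p\le\frac{15}{11}n_\emptyset$ for every $p$. Substituting this into (9) and using $\lambda_\emptyset n_\emptyset\le\frac{17}{16}\Delta$, we get

$$\lambda_\emptyset\,|U(p,f)-U(\emptyset,f)|\le\frac{68\Lambda}{11\gamma}\quad\text{for all }(p,f).$$

Together with (8) for the empty prefix, this gives $d\le2\Lambda+\frac{136\Lambda}{11\gamma}\le15\Lambda/\gamma$. ∎

## IV. Analysis of Deterministic Environments and Replay Buffers

The forks of Section III use random transitions, while many control tasks have none. We now consider reward-only calibrations on all deterministic acyclic instances, of any size, with rewards in an interval $I=[r_{\min},r_{\max}]$. We assume $0\in I$ and $r_{\min}<r_{\max}$. The set $X$ of possible total returns is $[0,\infty)$, $(-\infty,0]$ or $\mathbb R$.

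We identify prefixes and futures with their reward sequences and write $u(f)=U(\emptyset,f)$. The next lemma takes the place of (3).

**Lemma 3 (comparison with a chain).** *Let the calibration be sound on this class. Take an instance, a learned policy $\hat\pi$, an initial state $s_0$ with no incoming transition, and a reward sequence $f$.*

1. *If $R(f)>V^{\hat\pi}(s_0)$, then $u(f)>\hat V(s_0)$.*
2. *If $R(f)<V^\mu(s_0)$, and $V^{\hat\pi}=V^\mu$ at all other initial states, then $u(f)<\hat V(s_0)$.*

*Proof.* Add an action at $s_0$ that produces $f$ along a new chain. Adjust $\rho$ and $\mu(\cdot|s_0)$ so that the data follow the new chain with probability $1-\eta$ and the old law with probability $\eta$. The old values of $\hat Q$ are unchanged, and the new action has value $u(f)$.

In case 1, if $u(f)\le\hat V(s_0)$, then $\hat\pi$ is still a learned policy. As $\eta\to0$, its return tends to $V^{\hat\pi}(s_0)$ and the behavior return tends to $R(f)$. This contradicts soundness.

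In case 2, if $u(f)\ge\hat V(s_0)$, then switching $\hat\pi$ to the new action gives a learned policy. Its return minus the behavior return is $\eta\rho(s_0)(R(f)-V^\mu(s_0))<0$, again a contradiction. ∎

**Theorem 4 (sound calibrations in deterministic MDPs).** *A reward-only calibration is sound on this class if and only if $U(p,f)=\phi(R(f))$, where $\phi$ is continuous on $X$, has a positive derivative in the interior of $X$, and $\psi=\log\phi'$ satisfies:*

1. *$\psi$ is nondecreasing;*
2. *$\psi$ is concave if $r_{\max}>0$, and convex if $r_{\min}<0$;*
3. *$\psi(x)-\psi(x+r_{\min})\le\log(1/\gamma)$ for all interior $x$.*

*Such a calibration satisfies $V^{\hat\pi}\ge V^\mu$ at every state of every deterministic instance with rewards in $I$ that obeys Assumption 1.*

*Proof.* Put $g_r(x)=\phi(r+x)-\gamma\phi(x)$. We show that soundness is equivalent to $U=\phi(R)$ together with the following condition.

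> **(C)** The function $\phi$ is continuous, strictly increasing and convex, and $g_r\circ\phi^{-1}$ is nondecreasing and concave for every $r\in I$.

Steps 1–5 prove necessity and Step 6 proves sufficiency. Step 7 translates (C) into conditions 1–3.

**Step 1: monotonicity.** Lemma 3, applied to a single chain, shows that $R(f)>R(f')$ implies $u(f)>u(f')$. Call an interior point $z$ of $X$ *regular* if

$$\sup\{u(f):R(f)<z\}=\inf\{u(f):R(f)>z\}.$$

At a regular point, $u(f)$ tends to this common value as $R(f)\to z$. The gaps at different non-regular points are disjoint open intervals, so there are only countably many such points. Hence for every $z\in X$ there is an $r\in I$ with $r+z$ regular.

**Step 2: independence of the prefix.** Given $f$, choose $r$ so that $z=r+R(f)$ is regular. For any $p$, take a chain producing $pf$. Add a state $s_0$ that moves with reward $r$ to the state where $f$ begins. Start at $s_0$ or at the beginning of the chain with equal probability. Then

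$$\hat V(s_0)=u(rf)+\tfrac\gamma2\big(U(p,f)-U(r,f)\big).$$

This instance offers no choices, so both parts of Lemma 3 apply. Since $z$ is regular, they force $\hat V(s_0)=u(rf)$. Thus $U(p,f)=U(r,f)$ for every $p$, including the empty prefix. So $U(p,f)=u(f)$.

**Step 3: continuity.** Take $f_1,f_2$, ordered so that $u(f_1)\le u(f_2)$. Let $s_0$ move with reward $r$ to a state whose two actions produce $f_1$ and $f_2$. Some learned policy chooses $f_2$. Apply Lemma 3(1), and let the behavior probability of $f_2$ tend to zero. This gives

$$0\le\gamma\big(u(f_2)-u(f_1)\big)\le u(f)-u(rf_1)\quad\text{whenever }R(f)>r+R(f_2).$$

Given $z\in X$, choose $r$ with $r+z$ regular. If $R(f_1),R(f_2)\to z$, we can choose $f$ with $R(f)\to r+z$, and the right side tends to zero. Constant sequences are allowed here. Hence $u=\phi(R)$ for a continuous function $\phi$, which is strictly increasing by Step 1.

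**Step 4: convexity.** Let $Y$ be a random variable with finitely many values in the interior of $X$. A *delayed choice* $C_n(Y)$ consists of $n$ zero-reward steps, followed by a choice among chains whose returns are the values of $Y$. The behavior policy chooses according to the law of $Y$.

Each of the $n$ delay steps has averaged reward $(1-\gamma)\mathbb E\phi(Y)$. The learned value of entering $C_n(Y)$ is therefore

$$(1-\gamma^n)\,\mathbb E\phi(Y)+\gamma^n\max\phi(Y)\ \longrightarrow\ \mathbb E\phi(Y). \tag{10}$$

Lemma 3(2) and continuity give $\phi(\mathbb EY)\le\mathbb E\phi(Y)$. So $\phi$ is convex.

**Step 5: the condition on $g_r$.** Take an interior point $y$ with $\phi(y)>\mathbb E\phi(Y)$. Let $s_0$ move with reward $r$ to a state with two equally likely actions. One enters $C_n(Y)$, and the other enters a chain with return $y$.

By (10), the learner takes the second action when $n$ is large. Lemma 3(1) and continuity then give

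$$\hat V(s_0)=\tfrac12\mathbb Eg_r(Y)+\tfrac12g_r(y)+\gamma\phi(y)\le\phi(r+y),$$

that is, $\mathbb Eg_r(Y)\le g_r(y)$. By continuity, this holds whenever $\phi(y)\ge\mathbb E\phi(Y)$.

Taking $Y$ constant shows that $g_r\circ\phi^{-1}$ is nondecreasing. Taking $\phi(y)=\mathbb E\phi(Y)$ shows that it is concave. All these properties extend to an endpoint of $X$ by continuity, so (C) holds.

**Step 6: sufficiency.** Assume (C) and Assumption 1. Let $Y_s$ be the total return of $\mu$ from $s$. It is integrable, and it is bounded above because every cycle has negative reward. A convex increasing function is Lipschitz below any fixed point, so $\phi(Y_s)$ is integrable too.

Consider a transition from $s$ to $s'$ with reward $r$. Its averaged reward is $\mathbb Eg_r(Y_{s'})$ if $s'$ is non-terminal, and $\phi(r)$ otherwise. Hence $\mathbb E\phi(Y_s)$ is the discounted value of $\mu$ for the reward $\bar r$, and

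$$\hat V(s)\ge\mathbb E\phi(Y_s)\ge\phi(V^\mu(s)).$$

We check that $\hat V(s)\in\phi(X)$. If $r_{\max}>0$, this holds because $\phi$ is unbounded above. If $r_{\max}=0$, then $\bar r\le g_r(0)\le(1-\gamma)\phi(0)$ on non-final steps and $\bar r\le\phi(0)$ on final steps, so $\hat V\le\phi(0)$.

Put $h=\phi^{-1}(\hat V)\ge V^\mu$. Suppose $\hat\pi$ moves from $s$ to a non-terminal state $s'$ with reward $r$. Since $\mathbb E\phi(Y_{s'})\le\phi(h(s'))$, condition (C) and Jensen's inequality give

$$\phi(h(s))=\mathbb Eg_r(Y_{s'})+\gamma\phi(h(s'))\le g_r(h(s'))+\gamma\phi(h(s'))=\phi(r+h(s')).$$

So $h(s)\le r+h(s')$. If $s'$ is terminal, then $h(s)=r$. Lemma 1 now gives $V^{\hat\pi}\ge h\ge V^\mu$.

**Step 7: solving (C).** A strictly increasing convex function has a positive, nondecreasing right derivative in the interior of its domain. Let $\psi$ be its logarithm. The right derivative of $g_r\circ\phi^{-1}$ at $\phi(x)$ is

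$$e^{\psi(x+r)-\psi(x)}-\gamma .$$

Given condition 1, this is nonnegative for all $r\in I$ exactly when condition 3 holds. It is nonincreasing exactly when $\psi(x+r)-\psi(x)$ is nonincreasing in $x$.

By summation, the latter property passes from $r$ to all its positive integer multiples. So $\psi$ is midpoint concave if $r_{\max}>0$, and midpoint convex if $r_{\min}<0$. Since $\psi$ is monotone, condition 2 follows. In particular $\psi$ is continuous, so $\phi$ is differentiable.

Conversely, condition 2 makes these increments nonincreasing for every $r\in I$. Thus conditions 1–3 imply (C). ∎

**Remark 2.** The family depends on the signs of the rewards.

- For nonnegative rewards, it contains $x^k$ for every $k\ge1$ and $e^{\beta x}$ for every $\beta>0$.
- For nonpositive rewards, it contains $1/(x_0-x)$ for all large $x_0$.
- For rewards of both signs, $\psi$ is affine. Up to scale and shift, $\phi$ is $x$ or $e^{\beta x}$ with $0<\beta\le\log(1/\gamma)/|r_{\min}|$.

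Even spreading is excluded in all three cases. It would require $\phi(r_0+r_1)-(1+\gamma)\phi(r_1)=r_0-r_1+\text{const}$. Setting $r_1=0$ gives $\phi$ slope $1$ on $I$, while setting $r_0=0$ gives it slope $1/\gamma$.

So far the data have come from one stationary policy. A replay buffer holds episodes from several. To model this, draw one policy from a finite mixture at the start of each episode, compute $\bar r$ under the resulting law, and compare $J(\hat\pi)$ with the mean return of the data.

**Theorem 5 (no sound calibration for replay buffers).** *For every reward-only calibration, there are a deterministic acyclic MDP with rewards in $I$ and a mixture covering all state-action pairs, such that a learned policy earns strictly less than the mean return of the data.*

*Proof.* A single policy is a mixture. By Theorem 4, we may therefore assume $U=\phi(R)$ with $\phi$ strictly increasing. Choose $x_1<y<z<x_2$ in $X$, and build the following MDP.

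- At the initial state $s_0$, action 1 enters a chain with return $z$. Actions 2 and 3 enter separate paths of $n$ zero-reward steps, both ending at $s_1$.
- At $s_1$, one action enters a chain with return $y$. The other enters a path of $n$ zero-reward steps ending at $s_2$.
- At $s_2$, two actions enter chains with returns $x_1$ and $x_2$.

Fix $\theta\in(0,1)$ with $\theta\phi(x_2)+(1-\theta)\phi(x_1)<\phi(y)$. Mix four deterministic policies:

| First action | Return obtained | Weight |
|---|---|---|
| 1 | $z$ | $1-\eta$ |
| 2 | $x_2$ | $\eta\theta/2$ |
| 3 | $x_1$ | $\eta(1-\theta)/2$ |
| 3 | $y$ | $\eta/2$ |

By (10), for large $n$ the learner chooses $y$ at $s_1$. All data that use action 2 have return $x_2$, so that action has learned value

$$(1-\gamma^n)\phi(x_2)+\gamma^n\phi(y).$$

For large $n$ this exceeds $\phi(z)$. The learner therefore avoids action 1 and earns $y$, for every $\eta\in(0,1)$. As $\eta\to0$, the mean return of the data tends to $z>y$. ∎

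## V. Conclusion and Future Work

Ordering whole trajectories correctly does not ensure that a Bellman learner improves. A sound calibration must order the returns from every time step, and the calibrated return from a state must not depend on how that state was reached. In stochastic environments it must also be affine in the total return, which leaves (1) as the only reward-only rule. Full alignment requires a clock and an exponentially growing scale. Mixing policies in a buffer removes every reward-only guarantee.

These are worst-case statements about an exact tabular learner with unlimited data. They do not contradict the gains observed in [1] on particular tasks, and they do not cover methods that fit a model or value function to the state-labeled data before relabeling.

Two cases remain open. Theorem 1 does not constrain a state-reading calibration on trajectories that revisit a state, where repeated visits carry information about the dynamics. Theorem 5 concerns arbitrary mixtures, and a guarantee may survive for buffers generated by a sequence of improving policies.
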